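\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=22mm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Volume Bounds for Locally Positive Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real symmetric $n\times n$ matrix is $k$-locally positive semidefinite if all its principal submatrices of order $k$ are positive semidefinite. When $k=n-1$, only the determinant can have the wrong sign, and it is known how negative it can be. We ask how often it is negative.

We show that a uniformly random $(n-1)$-locally positive semidefinite matrix with unit diagonal has negative determinant with probability $(\kappa+o(1))/n^2$, where $\kappa\in[4,2\pi]$ is given by a formula. More generally, for all $2\le k<n$, a uniformly random $k$-locally positive semidefinite matrix with unit diagonal is positive semidefinite with probability
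\[
\exp\left(-\Theta\left(\frac{(n-k)^3}{n}\log\frac nk\right)\right).
\]
Hence the $k$-local relaxation is asymptotically exact in volume if and only if $n-k=o(\sqrt n)$. This cannot be seen from the possible spectra of such matrices, even when $k=n-1$.
\end{abstract}

\noindent AMS-MSC: 15B48, 15B52; 52A38, 90C22

\section{Introduction}

A standard way to make a large semidefinite program cheaper is to test only principal submatrices of a fixed order. Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices and let $S_n^+$ be its cone of positive semidefinite (PSD) matrices. For $2\le k\le n$, the relaxation replaces $S_n^+$ by the cone of $k$-locally PSD matrices,
\[
K_{n,k}:=\{A\in\mathcal S^n \mid \text{every principal submatrix of $A$ of order $k$ is PSD}\}.
\]

The two cones have been compared in several ways. Their Frobenius distance is estimated in \cite{BDMS}, and dilation factors and Gaussian widths are studied in \cite{SP}. The spectra that occur in $K_{n,k}$ are the subject of \cite{BDSS,ABDLR1,ABDLR2}. Fallat, Mondal and Sendov \cite{FMS} single out the class
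\[
S^+_{n,n-1}:=\{A\in K_{n,n-1}\mid \det(A)<0\}=K_{n,n-1}\setminus S_n^+ .
\]
They prove that its members with unit diagonal satisfy
\[
\lambda_{\min}(A)\ge-\frac1{n-2},\qquad
\det(A)\ge-\frac{1}{n-2}\left(\frac{n-1}{n-2}\right)^{n-1},
\]
with equality when all off-diagonal entries are $-1/(n-2)$.\footnote{We do not use the Fischer- and Koteljanskii-type bounds of \cite{FMS}. As stated there, they fail for this same matrix and the index sets $\{n\}$ and $\{1,\dots,n-1\}$, for which their right-hand sides vanish.}

These bounds describe the worst member of $S^+_{n,n-1}$. They leave open how large the class is: if all proper principal minors of a symmetric matrix are nonnegative, how likely is its determinant to be negative? More generally, how many orders of minors can be left unchecked before a typical matrix stops being PSD? We have not found these questions in the literature, and we answer both.

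Let $\cE_{n,k}$ be the set of matrices in $K_{n,k}$ with unit diagonal. It is a convex body in $\R^{\binom n2}$, and $\cE_{n,n}$ is the set of correlation matrices. Define
\[
R_{n,k}:=\frac{\vol(\cE_{n,k})}{\vol(\cE_{n,n})},
\]
so that a uniformly random matrix in $\cE_{n,k}$ is PSD with probability $1/R_{n,k}$. The ratio is the same if one fixes the trace instead of the diagonal, see Lemma~\ref{lem:slice}. Comparing relaxations by volume is an idea of Lee and Morris \cite{LM}. Our starting point is the following two known facts.
\begin{itemize}
\item \textbf{Volume of the correlation matrices:} $\vol(\cE_{n,n})$ is known exactly, see \cite{Joe,Han}. As $\cE_{n,2}$ is a cube, this settles the case $k=2$. For instance, $R_{3,2}=16/\pi^2$.
\item \textbf{Dilation bound:} let $A\in\cE_{n,k}$. Averaging its principal submatrices of order $k$, padded with zeros as in \cite{BDMS}, shows that $I+\frac{k-1}{n-1}(A-I)$ is PSD. Therefore
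\begin{equation}\label{eq:dilation}
R_{n,k}\le\left(\frac{n-1}{k-1}\right)^{\binom n2}.
\end{equation}
\end{itemize}
The dilation factor is optimal, yet for $k=n-1$ the right-hand side of \eqref{eq:dilation} is of order $e^{n/2}$. Our main results show that the true ratio tends to $1$.

\begin{thm}[Volume bounds]\label{main1}
There are absolute constants $c,C>0$ such that, for all $2\le k<n$,
\[
c\,\frac{(n-k)^3}{n}\log\frac nk\ \le\ \log R_{n,k}\ \le\ C\,\frac{(n-k)^3}{n}\log\frac nk .
\]
As $n\to\infty$, the probability that a uniformly random matrix in $\cE_{n,k}$ is PSD tends to $1$ if and only if $(n-k)/\sqrt n\to0$, and it tends to $0$ if and only if $(n-k)/\sqrt n\to\infty$.
\end{thm}

For the class $S^+_{n,n-1}$ we find the exact asymptotics. Here $\cW_d(\nu)$ is the Wishart distribution, see Section~\ref{sec:notation}.

\begin{thm}[Probability of a negative determinant]\label{main2}
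Let $A$ be uniformly distributed in $\cE_{n,n-1}$. Then
\[
\lim_{n\to\infty}n^2\,\Prob(\det(A)<0)=\kappa:=\frac\pi2\lim_{d\to\infty}\E\left[\Big(\frac1d\sum_{i=1}^d\sqrt{(W_d^{-1})_{ii}}\Big)^{-2}\right],
\]
where $W_d\sim\cW_d(d+3)$, and $4\le\kappa\le2\pi$. Conditioned on $\det(A)<0$, the variable $-n^4\lambda_{\min}(A)$ converges in distribution to a positive random variable.
\end{thm}

So the negative eigenvalue of a typical member of $S^+_{n,n-1}$ with unit diagonal is of order $n^{-4}$, against $1/(n-2)$ in the worst case. Both theorems rest on an exact formula.

\begin{thm}[Volume formula]\label{main3}
Let $W\sim\cW_n(n+2)$, let $P$ be the orthogonal projection onto an independent, uniformly random hyperplane through the origin, and let $B=PWP$. Then
\[
R_{n,k}=\E\exp\Big(\frac n2\min_{|\alpha|=k}\lambda_{\min}(B[\alpha])\Big).
\]
\end{thm}

Dilation and width estimates determine a volume only up to a factor exponential in the dimension. That is enough for Theorem~\ref{main1} when $k/n$ is small, and we claim little novelty in that range. The substance of the theorem is the range $n-k=o(n)$, where $\log R_{n,k}$ has order $(n-k)^4/n^2$. Knowing the possible spectra does not suffice there. For $k=n-1$ they are known completely \cite{BDSS}, but the matrices having these spectra outweigh the PSD matrices by a factor of at least $\sqrt e$, see Example~\ref{ex:spectral}. Our proof uses the eigenvectors as well. We do not optimize $c$ and $C$, and we have no closed form for $\kappa$.

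\section{Notation}\label{sec:notation}

For $\alpha\subseteq\{1,\dots,n\}$, the principal submatrix of $A$ and the subvector of $x$ indexed by $\alpha$ are $A[\alpha]$ and $x_\alpha$. Deleting row and column $i$ gives $A(i)$. We write $|x|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $A^\dagger$ for the Moore--Penrose inverse. The sum of the principal minors of order $j$ is $e_j(A)$; it equals the $j$th elementary symmetric function of the eigenvalues. For a real random variable $X$, put $\|X\|_p:=(\E|X|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

For $\nu\ge d$, we write $W\sim\cW_d(\nu)$ if $W=X^TX$, where $X$ is a $\nu\times d$ matrix of independent standard Gaussians. We use four facts. The first three are in \cite[Chapter 3]{Mu}. The fourth is due to Chen and Dongarra \cite{CD}, see \cite[Proposition A.3]{HMT}.
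\begin{itemize}
\item[(W1)] The density of $W$ on $S_d^+$ is proportional to $\det(W)^{(\nu-d-1)/2}e^{-\tr(W)/2}$.
\item[(W2)] $\det(W)$ is distributed as a product of independent variables $\chi^2_{\nu-d+1},\dots,\chi^2_\nu$.
\item[(W3)] If $V$ is a fixed $d\times l$ matrix with orthonormal columns, then $V^TWV\sim\cW_l(\nu)$ and $(V^TW^{-1}V)^{-1}\sim\cW_l(\nu-d+l)$.
\item[(W4)] If $d\ge2$ and $h=\nu-d+1$, then $\Prob(\lambda_{\min}(W)\le\varepsilon^2h^2/\nu)\le(e\varepsilon)^h$ for all $\varepsilon>0$.
\end{itemize}
For real $s>-\nu/2$ we have $\E(\chi_\nu^2)^s=2^s\Gamma(\nu/2+s)/\Gamma(\nu/2)$. In particular, for positive integers $p$,
\begin{equation}\label{eq:chi}
\|\chi^2_\nu\|_p\le\nu+2p,\qquad\text{and}\qquad \|1/\chi^2_\nu\|_p\le\frac1{\nu-2p}\quad\text{if }\nu>2p .
\end{equation}

\section{Volume Formula}

In this section, we express $R_{n,k}$ through one singular random matrix. Let $v$ be uniform on the unit sphere of $\R^n$, let $W\sim\cW_n(n+2)$ be independent of $v$, and set
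\[
P:=I-vv^T,\qquad B:=PWP .
\]
By orthogonal invariance and (W3), we may also realize $B$ as
\[
B=\sum_{i=1}^n\mu_iu_iu_i^T,\qquad 0=\mu_1<\mu_2<\dots<\mu_n,\qquad u_1=v .
\]
Here $U=(u_1,\dots,u_n)$ is a Haar orthogonal matrix, and $\mu_2,\dots,\mu_n$ are the eigenvalues of an independent $\cW_{n-1}(n+2)$ matrix. By (W1), their density is proportional to
\begin{equation}\label{eq:density}
\prod_{1\le i<l\le n}(\mu_l-\mu_i)\prod_{l=2}^ne^{-\mu_l/2}.
\end{equation}
By (W3), the diagonal entries of the inverse of that Wishart matrix are distributed as $1/\chi_4^2$, so
\begin{equation}\label{eq:trace}
\E\tr(B^\dagger)=\frac{n-1}2 .
\end{equation}

For measurable $K\subseteq\mathcal S^n$, let $Z(K):=\int_Ke^{-\tr(A)/2}\,dA$.

\begin{lem}\label{lem:slice}
We have $R_{n,k}=Z(K_{n,k})/Z(S_n^+)$. For any cone $K$ on which the trace is nonnegative, $Z(K)/Z(S_n^+)$ is the ratio of the volumes of the sections of $K$ and $S_n^+$ by $\{\tr(A)=1\}$.
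\end{lem}

\begin{proof}
The cone $K_{n,k}$ is invariant under positive diagonal congruence. The substitution $a_{il}=c_{il}\sqrt{a_{ii}a_{ll}}$, for $i<l$, gives
\begin{equation}\label{eq:scaling}
e^{-\tr(A)/2}\,dA=\prod_{i<l}dc_{il}\ \prod_{i=1}^na_{ii}^{(n-1)/2}e^{-a_{ii}/2}\,da_{ii}.
\end{equation}
So $Z(K_{n,k})$ is $\vol(\cE_{n,k})$ times a number depending only on $n$. The second claim follows by integrating over the value of the trace.
\end{proof}

\begin{thm}[Volume formula]\label{thm:formula}
Let $K\supseteq S_n^+$ be a closed cone on which the trace is nonnegative, and suppose that $K+sI\subseteq K$ for $s\ge0$. Let $t:=\max\{s\mid B-sI\in K\}$. Then
\begin{equation}\label{eq:formula}
Z(K)/Z(S_n^+)=\E\,e^{nt/2},
\end{equation}
and for every $s\ge0$,
\begin{equation}\label{eq:formula2}
Z(\{A\in K\mid\lambda_{\min}(A)<-s\})/Z(S_n^+)=\E\big(e^{nt/2}-e^{ns/2}\big)_+ .
\end{equation}
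In particular, $R_{n,k}=\E\,e^{nt/2}$ with $t=\min_{|\alpha|=k}\lambda_{\min}(B[\alpha])$.
\end{thm}

\begin{proof}
Write $A=U\operatorname{diag}(\lambda_1,\dots,\lambda_n)U^T$ with $\lambda_1<\dots<\lambda_n$. By Weyl's integration formula, $dA$ is proportional to $\prod_{i<l}(\lambda_l-\lambda_i)\,d\lambda\,dU$. Put $\mu_i=\lambda_i-\lambda_1$. Up to a constant, $e^{-\tr(A)/2}dA$ becomes the product of $e^{-n\lambda_1/2}d\lambda_1$, the density \eqref{eq:density}, and $dU$. Thus $A=B+\lambda_1I$, with $B$ distributed as above.

Now $A\in K$ exactly when $\lambda_1\ge-t$, and $A\in S_n^+$ exactly when $\lambda_1\ge0$. Integration in $\lambda_1$ gives \eqref{eq:formula} and \eqref{eq:formula2}. The last statement follows from Lemma~\ref{lem:slice}.
\end{proof}

The next example shows that eigenvalues alone cannot give Theorems~\ref{main1} and~\ref{main2}.

\begin{ex}\label{ex:spectral}
Let $K$ be the cone of matrices that are orthogonally similar to a member of $K_{n,n-1}$. We claim that $Z(K)/Z(S_n^+)>\sqrt e$ for every $n\ge3$.

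Put $s=1/(2\tr(B^\dagger))$, so that $s\le\mu_2/2$. The matrix $A=B-sI$ has one negative and $n-1$ positive eigenvalues, and $\tr(A^{-1})\le-1/s+2\tr(B^\dagger)=0$. In an orthonormal basis in which $A^{-1}$ has constant diagonal, $\det(A(i))=\det(A)(A^{-1})_{ii}\ge0$. By interlacing, each $A(i)$ is then PSD. Hence $t\ge s$. Jensen's inequality and \eqref{eq:trace} give $\E t\ge1/(n-1)$, and so $\E e^{nt/2}>\sqrt e$.
\end{ex}

\section{Volume Bounds}

Throughout this section, $j:=n-k\ge1$ and
\begin{equation}\label{eq:t}
t:=\min_{|\alpha|=k}\lambda_{\min}(B[\alpha])=\min\{z^TBz\mid |z|=1,\ z\text{ has at least $j$ zero entries}\}.
\end{equation}
We prove the two halves of Theorem~\ref{main1} as Theorems~\ref{thm:lower} and~\ref{thm:upper}. The threshold statement then follows from
\begin{equation}\label{eq:log}
\frac jn\le\log\frac nk\le\frac jk .
\end{equation}

\subsection{The lower bound}

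\begin{thm}\label{thm:lower}
For $2\le k<n$, we have $\log R_{n,k}\ge c\,(j^3/n)\log(n/k)$.
\end{thm}

\begin{proof}
We treat small and large values of $k/n$ separately.

{\it Step 1.} We find $c_0>0$ such that the bound holds for $k\le c_0n$. Given the leading $l\times l$ block $A'$ of a correlation matrix, the $l$ entries above the diagonal in the next column range over an ellipsoid. Its volume is $\sqrt{\det(A')}$ times that of the unit ball, hence at most $(2\pi e/l)^{l/2}$ by Hadamard's inequality. Since $(n/l)^l\le e^{n-l}$,
\[
\vol(\cE_{n,n})\le\prod_{l=1}^{n-1}(2\pi e/l)^{l/2}\le(2\pi e^2/n)^{\frac12\binom n2}.
\]

Let $X\in\mathcal S^n$ have zero diagonal and independent entries above it, uniform in $[-1,1]$. For a unit vector $x$, Hoeffding's inequality gives $\Prob(|x^TXx|>u)\le2e^{-u^2/4}$. Using a $\frac14$-net with at most $9^k$ points in each coordinate sphere, we get
\[
\Prob\Big(\max_{|\alpha|=k}\|X[\alpha]\|>2u\Big)\le2(9en/k)^ke^{-u^2/4}\le\frac12
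\qquad\text{for }u^2=Ck\log(en/k).
\]
Thus $I+X/(2u)\in\cE_{n,k}$ with probability at least $\frac12$, and
\[
R_{n,k}\ge\frac12\Big(\frac n{2\pi e^2u^2}\Big)^{\frac12\binom n2}.
\]
If $c_0$ is small enough and $k\le c_0n$, this gives $\log R_{n,k}\ge cn^2\log(n/k)$, which suffices.

{\it Step 2.} We show that $\log R_{n,k}\ge cj^4/n^2$ for all $k$. By \eqref{eq:log}, this covers $k>c_0n$.

Fix $\alpha$ with $|\alpha|=k$ and put $\rho=|v_{\alpha^c}|$. The eigenvalues of $P[\alpha]$ are $\rho^2,1,\dots,1$. So the spectrum of $B[\alpha]$ is distributed as that of $DYD$, where $D=\operatorname{diag}(\rho,1,\dots,1)$ and $Y\sim\cW_k(n+2)$ is independent of $\rho$. Moreover,
\begin{equation}\label{eq:split}
\frac1{\lambda_{\min}(DYD)}=\|Y^{-1/2}D^{-2}Y^{-1/2}\|\le\frac1{\lambda_{\min}(Y)}+\frac1{\rho^2\xi},
\qquad \xi:=\frac1{(Y^{-1})_{11}}\sim\chi^2_{j+3}.
\end{equation}
Let $\varepsilon=j/(4e^2n)$ and $y=\varepsilon^2j^2/(n+2)$. By (W4), $\Prob(\lambda_{\min}(Y)\le y)\le(e\varepsilon)^j$. The variable $\rho^2$ has the beta distribution with parameters $j/2$ and $k/2\ge1$. Using $\Gamma(s+1)\ge(s/e)^s$, we obtain
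\[
\Prob(\rho^2\le x)\le\frac{\Gamma(n/2)\,x^{j/2}}{\Gamma(k/2)\Gamma(j/2+1)}\le\Big(\frac{enx}j\Big)^{j/2},
\qquad
\E\xi^{-j/2}=\frac{2^{-j/2}\Gamma(3/2)}{\Gamma((j+3)/2)}\le\Big(\frac ej\Big)^{j/2}.
\]
Therefore $\Prob(\rho^2\xi\le y)\le(e\varepsilon)^j$ as well. By \eqref{eq:split} and a union bound over $\alpha$,
\[
\Prob(t\le y/2)\le2(en/j)^j(e\varepsilon)^j=2\cdot4^{-j}\le\tfrac12 .
\]
Theorem~\ref{thm:formula} and Jensen's inequality now give $\log R_{n,k}\ge\frac n2\E t\ge ny/8\ge cj^4/n^2$.
\end{proof}

\subsection{The upper bound}

Here we need an exponential moment of $t$, so its typical size is not enough. We insert in \eqref{eq:t} a combination of the first $O(j)$ eigenvectors of $B$ that is close to $u_1$. This works when $u_1$ has many small entries. For large $j$, the event that it does not is too likely to be ignored. We get around this by using the plane spanned by $u_1$ and $u_2$, which always contains a vector with many small entries.

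The first lemma controls the eigenvalues. The shift used in part (a) is classical, see \cite{Ed}. Part (b) is an estimate of the kind obtained by Szarek \cite{Sz}.

\begin{lem}\label{lem:eig}
\leavevmode
\begin{itemize}
\item[(a)] If $0<\eta\le1$, then $\E\exp\big((1-\eta)(n-1)\mu_2/2\big)\le e^{6/\eta}$.
\item[(b)] If $2\le m\le n/2$ and $0\le\vartheta\le1/16$, then $\E\exp(\vartheta n\mu_m/2)\le e^{100\vartheta m^2}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $p$ be a positive integer and $Y\sim\cW_d(d+2p+1)$. By (W3), (W2) and \eqref{eq:chi}, a principal minor of $Y^{-1}$ of order $l$ has $L^p$ norm at most $1/l!$. Hence, for $a>0$,
\begin{equation}\label{eq:detmoment}
\|\det(I+aY^{-1})\|_p\le\sum_{l=0}^d\binom dl\frac{a^l}{l!}\le\sum_{l\ge0}\frac{(ad)^l}{(l!)^2}\le e^{2\sqrt{ad}}.
\end{equation}

(a) Take $d=n-1$ and $p=1$, so that $\mu_2$ is distributed as $\lambda_{\min}(Y)$. Shifting the density (W1) by $aI$ gives
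\[
\Prob(\mu_2>a)=e^{-(n-1)a/2}\,\E\det(I+aY^{-1}).
\]
By \eqref{eq:detmoment}, the variable $X=(n-1)\mu_2/2$ satisfies $\Prob(X>w)\le e^{-w+2\sqrt{2w}}\le e^{4/\eta-(1-\eta/2)w}$. Integrating, $\E e^{(1-\eta)X}\le1+(2/\eta)e^{4/\eta}\le e^{6/\eta}$.

(b) Let $\phi(x)=x+\min(x,a)$. Applied to every coordinate, $\phi$ maps the region $\{\mu_m>a\}$ bijectively onto $\{\mu_m>2a\}$, with Jacobian at most $2^m$. Consider its effect on \eqref{eq:density}. The exponential factor is multiplied by at most $e^{-(n-m+1)a/2}\le e^{-na/4}$. A difference $\mu_l-\mu_i$ with $m\le i<l$ is unchanged. Since $\phi$ is concave and $\phi(0)=0$, a difference with $i<m$ is multiplied by at most $\phi(\mu_l)/\mu_l=\min(2,1+a/\mu_l)$. Using the bound $2$ for $l<2m$, we get
\[
\Prob(\mu_m>2a)\le2^{2m^2}e^{-na/4}\,\E\prod_{l=2m}^n(1+a/\mu_l)^m .
\]
Let $Y$ be a principal submatrix of order $d=n-2m+1$ of the Wishart matrix with eigenvalues $\mu_2,\dots,\mu_n$. Then $Y\sim\cW_d(d+2m+1)$. By interlacing, its $i$th smallest eigenvalue is at most $\mu_{2m-1+i}$, so the last product is at most $\det(I+aY^{-1})^m$. By \eqref{eq:detmoment} with $p=m$,
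\[
\Prob(\mu_m>2a)\le2^{2m^2}e^{-na/4+2m\sqrt{na}}\le e^{10m^2-na/8}.
\]
Thus $n\mu_m/16-10m^2$ is stochastically dominated by a standard exponential variable, and
\[
\E e^{\vartheta n\mu_m/2}\le\frac{e^{80\vartheta m^2}}{1-8\vartheta}\le e^{100\vartheta m^2}.\qedhere
\]
\end{proof}

The second lemma turns small entries into zeros. Its proof is a volume sampling argument, as in \cite{DRVW,GS}.

\begin{lem}\label{lem:zeros}
Let $\Pi$ be the orthogonal projection onto a subspace $V\subseteq\R^n$ with $\dim V>j$, and let $x\in V$ be a unit vector. Let $\beta\subseteq\{1,\dots,n\}$, let $q_1\ge q_2\ge\cdots$ be the eigenvalues of $Q=\Pi[\beta]$, and suppose that $q_j>0$. Then $V$ contains a unit vector $z$ with at least $j$ zero entries such that
\[
\operatorname{dist}(z,\R x)^2\le\frac{j\,|x_\beta|^2}{q_j+q_{j+1}+\cdots}.
\]
\end{lem}

\begin{proof}
Since $\dim V>j$, some unit vector in $V$ has $j$ zero entries. So we may assume that the right-hand side is less than $1$.

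Let $\gamma\subseteq\beta$ satisfy $|\gamma|=j$ and $\det(\Pi[\gamma])>0$. The orthogonal projection $y$ of $x$ onto the span of the columns of $\Pi$ indexed by $\gamma$ satisfies $y_\gamma=x_\gamma$ and $|y|^2=\delta_\gamma:=x_\gamma^T\Pi[\gamma]^{-1}x_\gamma$. If $\delta_\gamma<1$, then $z=(x-y)/|x-y|$ lies in $V$, vanishes on $\gamma$, and has $\operatorname{dist}(z,\R x)^2=\delta_\gamma$.

It remains to find a small $\delta_\gamma$. The weights $\det(\Pi[\gamma])$ sum to $e_j(Q)$, and adjugates of PSD matrices are PSD. Hence
\[
e_j(Q)\min_\gamma\delta_\gamma\le\sum_{\gamma\subseteq\beta,\,|\gamma|=j}x_\gamma^T\operatorname{adj}(\Pi[\gamma])\,x_\gamma
=\frac d{ds}\Big|_{s=0}e_j(Q+s\,x_\beta x_\beta^T)\le|x_\beta|^2e_{j-1}(Q),
\]
where the last step is seen in an eigenbasis of $Q$. Finally,
\[
j\,e_j(Q)=\sum_{|\omega|=j-1}\Big(\prod_{i\in\omega}q_i\Big)\sum_{i\notin\omega}q_i\ \ge\ e_{j-1}(Q)\,(q_j+q_{j+1}+\cdots).\qedhere
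\]
\end{proof}

Now let $m:=65j$ and assume that $n\ge2m$. Put $V_r:=\operatorname{span}(u_1,\dots,u_r)$ and, for $r=1,2$,
\[
\theta_r:=\min\{\operatorname{dist}(z,V_r)^2\mid z\in V_m,\ |z|=1,\ z\text{ has at least $j$ zero entries}\}.
\]
These variables depend only on $U$, so they are independent of the eigenvalues. Using the minimizers in \eqref{eq:t} gives
\begin{equation}\label{eq:two}
t\le\theta_1\mu_m\qquad\text{and}\qquad t\le\mu_2+\theta_2\mu_m .
\end{equation}
The next lemma bounds many more moments of $\theta_2$ than of $\theta_1$.

\begin{lem}\label{lem:theta}
We have $\theta_2\le\theta_1\le1/64$. Moreover,
\[
\|\theta_1\|_{2j}\le Cj^2/n^2\qquad\text{and}\qquad\|\theta_2\|_{2j^2}\le Cj^2/n^2 .
\]
\end{lem}

\begin{proof}
Lemma~\ref{lem:zeros} with $V=V_m$, $x=u_1$ and $\beta=\{1,\dots,n\}$ gives $\theta_1\le j/(m-j+1)\le1/64$. The moment bounds take three steps. Put $b=12j$, and construct $U$ by Gram--Schmidt from independent standard Gaussian vectors $g_1,\dots,g_n$.

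{\it Step 1.} Condition on $g_1,g_2$. Fix $r\in\{1,2\}$, a unit vector $x\in V_r$, and a set $\beta$ of size $b$. We claim that, conditionally,
\begin{equation}\label{eq:cond}
\|\theta_r\|_{2j^2}\le\frac{49n}j\,|x_\beta|^2 .
\end{equation}
Lemma~\ref{lem:zeros} with $V=V_m$ gives $\theta_r\le|x_\beta|^2/q_{2j}$. Let $G$ be the $n\times6j$ matrix with columns $g_3,\dots,g_{6j+2}$, and let $H$ consist of its rows indexed by $\beta$. The columns of $G$ lie in $V_m$, so $Q\succeq H(G^TG)^{-1}H^T$.

Let $\sigma$ be the $(3j)$th largest singular value of $H$. Then $|Hw|\ge\sigma|w|$ on a subspace of $\R^{6j}$ of dimension $3j$. Also, $|Gw|^2\le\|G\|_F^2|w|^2/j$ on a subspace of codimension $j$. These subspaces meet in dimension at least $2j$, so the Courant--Fischer theorem, applied to $|Hw|^2/|Gw|^2$, gives $q_{2j}\ge j\sigma^2/\|G\|_F^2$. By the arithmetic-geometric mean inequality, $\det(H^TH)\le(\|H\|_F^2/(3j))^{3j}\sigma^{6j}$. Consequently,
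\[
\frac1{q_{2j}}\le\frac1{3j^2}\cdot\|G\|_F^2\cdot\|H\|_F^2\cdot\det(H^TH)^{-1/(3j)}.
\]
By (W2) and \eqref{eq:chi}, the three random factors have $L^{6j^2}$ norms at most $7jn$, $84j^2$ and $(2j)^{-2}$, respectively. H\"older's inequality gives \eqref{eq:cond}.

{\it Step 2.} Let $r=1$. Take $x=u_1$, and let $\beta$ index its $b$ entries of least modulus. If $w$ is the largest of these moduli, then $|x_\beta|^2\le bw^2$.

The variable $|g_1|w$ is the $b$th smallest modulus among $n$ independent standard Gaussians. Each modulus is stochastically dominated by the exponential variable $\chi^2_2$. The $b$th smallest of $n$ independent $\chi_2^2$ variables $\xi_i$ is distributed as $\sum_{i=1}^b\xi_i/(n-i+1)$, which is dominated by $(2/n)\chi^2_{2b}$. Since $|g_1|$ is independent of $w$ and has $L^{4j}$ norm at least $\sqrt n$, \eqref{eq:chi} yields $\|w\|_{4j}\le64j/n^{3/2}$. So $|x_\beta|^2$ has $L^{2j}$ norm at most $Cj^3/n^3$. With \eqref{eq:cond}, this gives the bound on $\theta_1$.

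{\it Step 3.} Let $r=2$. The rows of $(u_1,u_2)$ are $n$ vectors in $\R^2$ whose squared lengths sum to $2$. At least $n/2$ of them have length at most $2/\sqrt n$. Regard their directions as points of $\R/\pi\mathbb Z$. By averaging, some arc of length $2\pi b/n$ contains $b$ of these points; let $\beta$ index them. Let $x=c_1u_1+c_2u_2$, where $(c_1,c_2)$ is a unit vector perpendicular to the direction at the middle of the arc. Then $|x_i|\le(2/\sqrt n)(\pi b/n)$ for $i\in\beta$. Thus $|x_\beta|^2\le Cj^3/n^3$ for all $u_1,u_2$, and \eqref{eq:cond} gives the bound on $\theta_2$.
\end{proof}

For sets of two entries, the sharp form of the estimate in Step 3 is \cite[Corollary 3.4]{ABDLR1}.

\begin{thm}\label{thm:upper}
For $2\le k<n$, we have $\log R_{n,k}\le C\,(j^3/n)\log(n/k)$.
\end{thm}

\begin{proof}
Since $(n-1)/(k-1)\le(n/k)^2$, inequality \eqref{eq:dilation} gives $\log R_{n,k}\le n^2\log(n/k)$. This settles the case $n<130j$. Assume from now on that $n\ge130j=2m$. By \eqref{eq:log}, it suffices to prove that $\log R_{n,k}\le Cj^4/n^2$. Let
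\[
\Lambda:=\log\E\big(e^{nt/2}\mid U\big)\ge0,\qquad\text{so that}\qquad R_{n,k}=\E e^\Lambda .
\]

{\it Step 1.} We show that
\begin{equation}\label{eq:Lambda}
\Lambda\le100m^2\theta_1\qquad\text{and}\qquad\Lambda\le200\big(m\sqrt{\theta_1}+m^2\theta_2\big).
\end{equation}
The first bound follows from \eqref{eq:two} and Lemma~\ref{lem:eig}(b). It implies the second when $m\sqrt{\theta_1}\le1$. Otherwise, put
\[
\varepsilon:=\max\Big\{64\theta_2,\ \frac1{m\sqrt{\theta_1}}\Big\},
\]
and note that $4/n\le\varepsilon\le1$. A convex combination of the two bounds in \eqref{eq:two} gives
\[
t\le(1-\varepsilon)\mu_2+(\varepsilon\theta_1+\theta_2)\mu_m .
\]
By H\"older's inequality, with expectations over the eigenvalues only,
\[
\Lambda\le\Big(1-\frac\varepsilon2\Big)\log\E\exp\Big(\frac{1-\varepsilon}{1-\varepsilon/2}\cdot\frac{n\mu_2}2\Big)
+\frac\varepsilon2\log\E\exp\Big(\Big(2\theta_1+\frac{2\theta_2}\varepsilon\Big)\frac{n\mu_m}2\Big).
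\]
Here $\frac{1-\varepsilon}{1-\varepsilon/2}\,n\le(1-\frac\varepsilon2)n\le(1-\frac\varepsilon4)(n-1)$ and $2\theta_1+2\theta_2/\varepsilon\le1/16$. So Lemma~\ref{lem:eig} applies to both terms. As $\varepsilon\theta_1\le\theta_2+\sqrt{\theta_1}/m$, it gives
\[
\Lambda\le\frac{24}\varepsilon+100m^2(\varepsilon\theta_1+\theta_2)\le124m\sqrt{\theta_1}+200m^2\theta_2 .
\]

{\it Step 2.} Let $X$ be a random variable in $[0,1]$, and let $L>0$ and $p\ge1$. Since $e^{LX}\le1+e^LX$,
\[
\E e^{LpX}\le(1+e^L\|X\|_p)^p\le\exp(e^Lp\|X\|_p).
\]
Apply this with $(X,p)=(\sqrt{\theta_1},j)$ and with $(X,p)=(\theta_2,j^2)$, taking for $L$ a large absolute constant. The second bound in \eqref{eq:Lambda}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:theta} then give
\[
\E e^{2\Lambda}\le\exp\Big(C\frac{j^2}n+C\frac{j^4}{n^2}\Big).
\]
If $j^2\ge n$, the second term dominates and we are done. If $j^2<n$, then $\|e^\Lambda\|_2\le C$, and the first bound in \eqref{eq:Lambda} gives
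\[
R_{n,k}-1\le\E(\Lambda e^\Lambda)\le100m^2\|\theta_1\|_2\,\|e^\Lambda\|_2\le C\frac{j^4}{n^2}.\qedhere
\]
\end{proof}

\section{Probability of a Negative Determinant}

In this section, we take $k=n-1$ and prove Theorem~\ref{main2}. We begin with the constant. By (W3) and Kolmogorov's extension theorem, there is an infinite symmetric random matrix $\Sigma$ whose leading blocks $\Sigma_d$ satisfy $\Sigma_d^{-1}\sim\cW_d(d+3)$. Put
\[
s_i:=\sqrt{\Sigma_{ii}},\qquad M_d:=\frac{s_1+\dots+s_d}d .
\]

\begin{lem}\label{lem:kappa}
The averages $M_d$ converge almost surely to a positive, finite random variable $M$. The numbers $\frac\pi2\E M_d^{-2}$ decrease to $\kappa=\frac\pi2\E M^{-2}$, and $4\le\kappa\le2\pi$.
\end{lem}

\begin{proof}
The sequence $(s_i)$ is exchangeable and $s_i^{-2}\sim\chi_4^2$. Thus $\E s_i=\sqrt{\pi/8}$ and $\E s_i^{-2}=4$. The averages $M_d$ form a reverse martingale, so they converge almost surely and in $L^1$. By the conditional Jensen inequality, $\E M_d^{-2}$ is nonincreasing. The variables $M_d^{-2}\le\frac1d\sum_{i\le d}s_i^{-2}$ are uniformly integrable, so $\E M_d^{-2}\to\E M^{-2}$. Finally,
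\[
8/\pi=(\E M)^{-2}\le\E M^{-2}\le\E M_1^{-2}=4.\qedhere
\]
\end{proof}

Let $\zeta$ be a standard exponential variable independent of $M$, and put $T:=\frac\pi2\zeta^2/M^2$. Then $\E T=2\kappa$.

\begin{thm}[Probability of a negative determinant]
Let $A$ be uniformly distributed in $\cE_{n,n-1}$. As $n\to\infty$,
\[
n^2\,\Prob(\det(A)<0)\to\kappa,
\]
and for every $y\ge0$,
\[
\Prob\big(-n^4\lambda_{\min}(A)>y\ \big|\ \det(A)<0\big)\to\frac{\E(T-y)_+}{\E T}.
\]
\end{thm}

\begin{proof}
Let $t_i:=\lambda_{\min}(B(i))$ and $t:=\min_it_i$. There are four steps, and the first two show that $n^3t\to T$ in distribution.

{\it Step 1.} Put $\sigma_i^2:=(B^\dagger)_{ii}=\sum_{l\ge2}(u_l)_i^2/\mu_l$. Almost surely no entry of $U$ vanishes. Then $0<t_i<\mu_2$, and $t_i$ is a zero of the function $s\mapsto((B-sI)^{-1})_{ii}$. That is,
\[
\frac{v_i^2}{t_i}=\sum_{l\ge2}\frac{(u_l)_i^2}{\mu_l-t_i}.
\]
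The right-hand side lies between $\sigma_i^2$ and $\sigma_i^2/(1-t_i/\mu_2)$. Hence
\begin{equation}\label{eq:secular}
\max_i\frac{\sigma_i^2}{v_i^2}\le\frac1t\le\max_i\frac{\sigma_i^2}{v_i^2}+\frac1{\mu_2}.
\end{equation}
By \eqref{eq:trace}, $\E(1/\mu_2)\le n/2$, so the last term is negligible on the scale $n^3$.

{\it Step 2.} Let $g$ be a standard Gaussian vector in $\R^n$, with entries $g(i)$, independent of $\Sigma$. Take $v=g/|g|$. By (W3), the compression of $\Sigma_n$ to $v^\perp$ is the inverse of a $\cW_{n-1}(n+2)$ matrix. So we may take $B^\dagger=P\Sigma_nP$. With $\mathbf e_i$ the $i$th coordinate vector, $\sigma_i=|\Sigma_n^{1/2}(\mathbf e_i-v_iv)|$. The triangle inequality gives
\begin{equation}\label{eq:decouple}
\Big|\max_i\frac{\sigma_i}{|v_i|}-|g|\max_i\frac{s_i}{|g(i)|}\Big|\le\sqrt{v^T\Sigma_nv}.
\end{equation}
The right-hand side is distributed as $s_1$ for every $n$, so it is negligible on the scale $n^{3/2}$.

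Since $M_n$ converges, $\max_{i\le n}s_i/n\to0$ almost surely. Also, $\Prob(|g(1)|\le x)=(\sqrt{2/\pi}+o(1))x$ as $x\to0$. Thus, for $x>0$ and almost surely,
\[
\Prob\Big(n\min_{i\le n}\frac{|g(i)|}{s_i}>x\ \Big|\ \Sigma\Big)
=\prod_{i=1}^n\Prob\Big(|g(i)|>\frac{xs_i}n\ \Big|\ \Sigma\Big)\longrightarrow e^{-x\sqrt{2/\pi}\,M}.
\]
So $n\min_i|g(i)|/s_i$ converges in distribution to $\sqrt{\pi/2}\,\zeta/M=\sqrt T$. As $|g|/\sqrt n\to1$ in probability, \eqref{eq:secular} and \eqref{eq:decouple} show that $n^3t\to T$ in distribution.

{\it Step 3.} It follows that $X_n:=n^2(e^{nt/2}-1)\to T/2$ in distribution. Let $n\ge130$, and use \eqref{eq:two} with $j=1$ and $m=65$. Since $64\theta_1\le1$, convexity gives
\[
0\le X_n\le64n^2\theta_1\cdot\big(e^{n\mu_m/128}-1\big).
\]
The two factors are independent, and both are bounded in $L^2$ by Lemmas~\ref{lem:theta} and~\ref{lem:eig}(b). So $(X_n)$ is uniformly integrable. By Theorem~\ref{thm:formula},
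\[
n^2(R_{n,n-1}-1)=\E X_n\to\tfrac12\E T=\kappa .
\]
The first claim follows, because $\Prob(\det(A)<0)=1-1/R_{n,n-1}$.

{\it Step 4.} Let $\widetilde A$ have density proportional to $e^{-\tr(\widetilde A)/2}$ on $S^+_{n,n-1}$. By \eqref{eq:formula2} and uniform integrability,
\[
\Prob\big(-n^3\lambda_{\min}(\widetilde A)>y\big)
=\frac{\E\big(X_n-n^2(e^{y/(2n^2)}-1)\big)_+}{\E X_n}\longrightarrow\frac{\E(T-y)_+}{\E T}.
\]
Let $D$ be the diagonal part of $\widetilde A$. By \eqref{eq:scaling}, the matrix $A'=D^{-1/2}\widetilde AD^{-1/2}$ is distributed as $A$ conditioned on $\det(A)<0$, and the diagonal entries of $D$ are independent $\chi^2_{n+1}$ variables. Hence $\|D/n-I\|\to0$ in probability. By Ostrowski's theorem \cite[Theorem 4.5.9]{HJ}, the ratio $\lambda_{\min}(\widetilde A)/\lambda_{\min}(A')$ lies between the least and the greatest diagonal entry of $D$. Divided by $n$, this ratio therefore tends to $1$ in probability. The limit above is continuous in $y$, so the second claim follows.
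\end{proof}

\end{document}
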